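# A Short Proof of the Tell-Tale Characterization for Uncountable Automatic Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain, Luo, Semukhin and Stephan showed that Angluin's tell-tale condition characterizes the learnable classes among those with an automatic indexing by ω-strings. Their characterization covers behaviourally correct, blind behaviourally correct and vacillatory learning in every indexing, and explanatory learning in a suitable one. Moreover, their vacillatory learner draws all its outputs from one finite list of automata.

We give a short proof of this theorem in which every learner comes from a single test: whether a set determined by the text is disjoint from a set determined by the index. The blind learner outputs this test. The vacillatory learner first maps both sets into a fixed finite set. The explanatory learner is the vacillatory one, run on indices that carry one extra letter.

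## 1 Introduction

In Gold's model of inductive inference [8], a learner is shown the members of a language one at a time and has to identify the language in the limit. Angluin [1] described learnability in this model by means of tell-tale sets, and Jain, Luo and Stephan [10] studied her condition for automatic families indexed by finite strings.

Jain, Luo, Semukhin and Stephan [9] extended the theory to uncountable classes by taking ω-strings as indices. Their learner receives a text together with a proposed index. It outputs ω-automata, which should eventually accept the index precisely when it names the language of the text. The main theorem of [9] (Corollary 5.3 there, which collects Theorems 3.1, 4.1 and 5.1) says that four versions of this task are solvable exactly under Angluin's condition. The only earlier proof known to us is the one in that work.

Its difficult part is vacillatory learning. It uses two automata, one for membership and one for tell-tales, and each of them induces an equivalence relation on strings. The learner does not know how many classes these relations have. It therefore fills in a table with an entry for each possible pair of numbers, subject to two consistency checks, and a case analysis shows that wrong indices are rejected. The explanatory learner and the blind learner are constructed and verified separately.

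Our argument runs as follows. We record the data seen by stage $s$ as a set $C_s$ of claims of the form "$x$ is present" or "$x$ is absent". To an index $\alpha$ we attach a set $K_\alpha$ of claims that count against it. For large $s$, the index is right if and only if
$$C_s\cap K_\alpha=\emptyset .$$
One automaton for the sets $K_\alpha$, with $m$ states, gives each claim a rank $r_s\in\{1,\dots,m\}$, which converges to a limit $r$. For large $s$, the test above has the same outcome as
$$r_s(C_s)\cap r(K_\alpha)=\emptyset .$$
The learner can compute the first set, and an automaton can determine the second. Hence $2^m$ automata suffice. No number of classes has to be guessed, and the tables and consistency checks disappear. Writing $r(K_\alpha)$ in front of the index gives explanatory learning.

Several ingredients are borrowed. Accepting a language when the data lie between it and a tell-tale is Angluin's idea [1]. Defining tell-tales in first-order logic, and exploiting the merging of runs of a deterministic automaton, are both taken from [9]. Ranking merged runs by age is a standard device for ω-automata; our ranks are essentially the seniority ranks of Esparza and Křetínský [7]. What we add is the reduction to one disjointness test and the observation that this test survives the passage to ranks. The only result used without proof is the classical closure of automatic relations under first-order definitions.

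The learners are listed below.

| Criterion | Indexing | Output at stage $s$ | Theorem |
|---|---|---|---|
| **FEx** | Original | an automaton testing $r_s(C_s)\cap r(K_\alpha)=\emptyset$ | 3.1 |
| **Ex** | One letter added | the outcome of that test | 4.1 |
| **BlindBC** | Original | an automaton testing $C_s\cap K_\alpha=\emptyset$ | 5.1 |

Corollary 5.2 assembles the characterization. The other results of [9], such as the vacillation hierarchy and partial identification, are not treated here.

## 2 Preliminaries

All alphabets are finite and linearly ordered. Finite strings are compared in the length-lexicographical order $\le_{llex}$, to which "least" and $\min$ always refer. Each string has finitely many predecessors in this order. "Almost all" means all but finitely many.

An *automaton* is a deterministic Muller automaton. Thus it has one run on each ω-string, and acceptance depends only on the set of states visited infinitely often. The *convolution* $\otimes(a_1,\dots,a_k)$ writes the strings $a_1,\dots,a_k$ on parallel tracks, with every finite string padded by $\#^\omega$. A relation is *automatic* if an automaton recognizes the set of convolutions of its tuples. Examples are $\le_{llex}$, comparison of lengths, and the graphs of appending or prepending a fixed letter.

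**Theorem 2.1** (Büchi [5], McNaughton [11]; see Blumensath and Grädel [4])**.** *Let a relation be defined from automatic relations by a first-order formula whose variables range over finite strings or ω-strings and whose parameters are finite strings. Then the relation is automatic. An automaton for it can be computed from the formula and from automata for the given relations.*

Let $\mathcal L$ be a class of subsets of $\Gamma^*$. An *automatic indexing* is a presentation $\mathcal L=\{L_\alpha\}_{\alpha\in I}$ in which both $I\subseteq\Sigma^\omega$ and $\{(x,\alpha):\alpha\in I,\ x\in L_\alpha\}$ are automatic. A language may have many indices. A class given with such an indexing is called *automatic*.

A *text* $T$ is an infinite sequence of *inputs*, each of which is a string in $\Gamma^*$ or the pause symbol $\#$. The set of strings occurring in it is $\mathrm{content}(T)$, and $T$ is a text *for* this set. A *learner* is a Turing machine that reads an index and a text from two input tapes and writes an infinite sequence of automata. It is *blind* if it never consults the index.

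**Definition 2.2** ([9], based on [2, 6, 8])**.** Call an automaton $A$ *correct* for $(\alpha,T)$ if
$$A\text{ accepts }\alpha\iff L_\alpha=\mathrm{content}(T).$$
A learner learns $\mathcal L=\{L_\alpha\}_{\alpha\in I}$ under one of the following criteria if the stated requirement holds for all $\alpha\in I$ and all texts $T$ with $\mathrm{content}(T)\in\mathcal L$.

1. **BC** (behaviourally correct): almost all outputs on $(\alpha,T)$ are correct.
2. **FEx** (vacillatory): as for **BC**, and only finitely many different automata are output.
3. **Ex** (explanatory): as for **BC**, and the sequence of outputs is eventually constant.
4. **BlindBC**: as for **BC**, and the learner is blind.

**Definition 2.3** (Angluin [1])**.** A *tell-tale* for $L\in\mathcal L$ is a finite set $D\subseteq L$ such that no $L'\in\mathcal L$ satisfies $D\subseteq L'\subsetneq L$. *Angluin's tell-tale condition* requires each member of $\mathcal L$ to have a tell-tale.

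The condition does not depend on the indexing. Its necessity follows by the usual locking argument [1, 3], which we include for completeness.

**Fact 2.4.** *Every **BC**-learnable class satisfies Angluin's tell-tale condition.*

*Proof.* Fix a **BC**-learner and suppose that $L_\alpha$ has no tell-tale. Let $u_0,u_1,\dots$ be a text for $L_\alpha$. Starting with the empty sequence $\sigma_0$, we build finite sequences $\sigma_n$ of inputs from $L_\alpha\cup\{\#\}$.

The strings in $\sigma_n$ do not form a tell-tale, so $\sigma_n$ extends to a text $T_n$ for some $L'\in\mathcal L$ with $L'\subsetneq L_\alpha$. For some $k\ge n$, the $k$-th output on $(\alpha,T_n)$ rejects $\alpha$. Take an initial segment of $T_n$ that extends $\sigma_n$ and includes all of the text read up to that output. Append $u_n$ to obtain $\sigma_{n+1}$.

The union of the $\sigma_n$ is a text for $L_\alpha$ on which infinitely many outputs reject $\alpha$, a contradiction. □

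## 3 Vacillatory Learning

This section contains the substance of the proof. The first lemma reduces learning to a disjointness test, and the second supplies the ranks.

**Theorem 3.1** ([9, Theorem 3.1])**.** *Every automatic class $\mathcal L=\{L_\alpha\}_{\alpha\in I}$ satisfying Angluin's tell-tale condition has an **FEx**-learner, in the given indexing, whose outputs on all inputs come from one finite set of automata.*

Fix such a class. For $x\in\Gamma^*$, read the string $x1$ as the claim "$x$ is present" and $x0$ as the claim "$x$ is absent". Given a text $T$, let $C_s$ contain one claim for each $x\in\Gamma^*$ with $|x|<s$. This claim is $x1$ if $x$ is among the first $s$ inputs of $T$, and $x0$ otherwise. All members of $C_s$ have length at most $s$.

For $\alpha\in I$, put
$$
\begin{aligned}
E_\alpha&=\{\min(L_\alpha\setminus L_\beta):\ \beta\in I,\ L_\beta\subsetneq L_\alpha\},\\
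K_\alpha&=\{x0: x\in E_\alpha\}\ \cup\ \{x1: x\in\Gamma^*\setminus L_\alpha\}.
\end{aligned}
$$
These definitions are first-order, so the relations "$x\in E_\alpha$" and "$w\in K_\alpha$" are automatic. Both are taken to be false for $\alpha\notin I$.

**Lemma 3.2.** *Let $\alpha\in I$ and $\mathrm{content}(T)\in\mathcal L$. Then $E_\alpha$ is finite, and the following hold.*

*a) If $\mathrm{content}(T)=L_\alpha$, then $C_s\cap K_\alpha=\emptyset$ for almost all $s$.*

*b) If $\mathrm{content}(T)\ne L_\alpha$, then some fixed $w\in K_\alpha$ lies in $C_s$ for almost all $s$.*

*Proof.* Let $D$ be a tell-tale for $L_\alpha$. Every $L_\beta\subsetneq L_\alpha$ omits a member of $D$. So every member of $E_\alpha$ is $\le_{llex}$ some member of $D$, and $E_\alpha$ is finite.

a) No string outside $L_\alpha$ is ever claimed present. For almost all $s$, all members of the finite set $E_\alpha\subseteq L_\alpha$ are claimed present, and hence none is claimed absent.

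b) If $T$ contains some $x\notin L_\alpha$, take $w=x1$. Otherwise $\mathrm{content}(T)=L_\beta\subsetneq L_\alpha$ for some $\beta\in I$. Then take $w=x0$ with $x=\min(L_\alpha\setminus L_\beta)$. □

Let $M$ be an automaton for "$w\in K_\alpha$", where $w$ ranges over $(\Gamma\cup\{0,1\})^*$, and let $m$ be its number of states. For a given $\alpha$, let $q_s(w)$ be the state of $M$ after $s$ symbols of $\otimes(w,\alpha)$.

Go through the strings $w$ with $|w|\le s$ in increasing order, and number the states $q_s(w)$ by $1,2,\dots$ in order of first appearance. The *rank* $r_s(w)\in\{1,\dots,m\}$ is the number given to $q_s(w)$. Equivalently,
$$
r_s(w)=\bigl|\{q_s(u):u\le_{llex}v\}\bigr|,\quad\text{where $v$ is least with } q_s(v)=q_s(w). \tag{1}
$$
The rank is computable from $s$, $w$ and the first $s$ symbols of $\alpha$. We leave its dependence on $\alpha$ implicit.

**Lemma 3.3.** *The ranks have the following properties.*

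*a) If $|v|,|w|\le s$ and $r_s(v)=r_s(w)$, then $v\in K_\alpha\iff w\in K_\alpha$.*

*b) The limit $r(w)=\lim_s r_s(w)$ exists for every $w$.*

*c) Let $R_\alpha=\{r(w):w\in K_\alpha\}$. For each $i\in\{1,\dots,m\}$, the set $\{\alpha\in I:i\in R_\alpha\}$ is automatic.*

*Proof.* For all $w$ with $|w|\le s$, the part of $\otimes(w,\alpha)$ after the first $s$ symbols is the same, namely $(\#,\alpha(s))(\#,\alpha(s+1))\cdots$.

a) Equal ranks mean equal states. So the two runs coincide from time $s$ on, and both accept or both reject.

b) In passing from $s$ to $s+1$, the same transition map is applied to all the states in (1). Hence $v$ cannot increase, and neither can the number of states $q_s(u)$ with $u\le_{llex}v$. Thus $r_{s+1}(w)\le r_s(w)$, and the ranks of $w$ are eventually constant.

c) Represent a time $s$ by a string $z$ of length $s$. For each state $q$, the relation "$q_{|z|}(w)=q$" in $(w,\alpha,z)$ is automatic: simulate $M$ and inspect its state where $z$ ends. There are finitely many states, so (1) gives a first-order definition of "$r_{|z|}(w)=i$". Finally, $i\in R_\alpha$ is expressed by
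$$
\exists w\in K_\alpha\ \exists y\ \Bigl(|y|\ge|w|\ \ \&\ \ \forall z\,\bigl(|z|\ge|y|\to r_{|z|}(w)=i\bigr)\Bigr).
$$
Now apply Theorem 2.1. □

*Proof of Theorem 3.1.* Using Lemma 3.3 c), fix for each $S\subseteq\{1,\dots,m\}$ an automaton $A_S$ recognizing
$$\{\alpha\in I:\ S\cap R_\alpha=\emptyset\}.$$
At stage $s$ the learner computes
$$S_s=\{r_s(w):w\in C_s\}$$
and outputs $A_{S_s}$. It uses at most $2^m$ automata altogether. To verify it, let $\alpha\in I$ and $\mathrm{content}(T)\in\mathcal L$.

Suppose that $\mathrm{content}(T)\ne L_\alpha$, and take $w$ from Lemma 3.2 b). For almost all $s$ we have $r_s(w)=r(w)\in S_s\cap R_\alpha$, so the output rejects $\alpha$.

Suppose that $\mathrm{content}(T)=L_\alpha$. Fix $i\in R_\alpha$ and choose $v\in K_\alpha$ with $r(v)=i$. For almost all $s$ we have $r_s(v)=i$ and, by Lemma 3.2 a), $C_s\cap K_\alpha=\emptyset$. At such a stage every string of rank $i$ lies in $K_\alpha$ by Lemma 3.3 a), so $i\notin S_s$. Since $R_\alpha$ is finite, $S_s\cap R_\alpha=\emptyset$ for almost all $s$, and then the output accepts $\alpha$. □

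## 4 Explanatory Learning

The learner of Section 3 needs its output automata only to find $R_\alpha$. This set has at most $2^m$ possible values, so it fits into one letter of the index.

**Theorem 4.1** (cf. [9, Theorem 4.1])**.** *Every automatic class $\{L_\alpha\}_{\alpha\in I}$ satisfying Angluin's tell-tale condition is **Ex**-learnable in an automatic indexing obtained by putting one letter in front of each index.*

*Proof.* Treat the subsets of $\{1,\dots,m\}$ as new letters, and let
$$J=\{R\alpha:\ \alpha\in I,\ R=R_\alpha\},\qquad H_{R\alpha}=L_\alpha .$$
By Lemma 3.3 c) and Theorem 2.1, this is an automatic indexing of the same class. Fix an automaton $Y$ recognizing $J$ and an automaton $Z$ accepting nothing.

On index $R\alpha$ and text $T$, the learner computes $S_s$ from $\alpha$ and $T$ as before. It outputs $Y$ if $S_s\cap R=\emptyset$, and $Z$ otherwise. By the proof of Theorem 3.1, the outputs converge to $Y$ if $\mathrm{content}(T)=L_\alpha$, and to $Z$ if $\mathrm{content}(T)$ is any other member of the class. □

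**Remark 4.2.** The explanatory learner of [9] has the additional feature that its mind changes follow a subsequence of *Reject–Accept–Reject*. The characterization does not need this, but it can be recovered by storing sets of states in the index, as is done there.

Replace $\alpha$ by $\otimes(\alpha,\gamma)$, where $\gamma(s)$ consists of the set $G_s=\{q_s(w):w\in K_\alpha,\ |w|\le s\}$ and a bit saying whether all members of $E_\alpha$ are shorter than $s$. This indexing is first-order definable, hence automatic. For $|w|\le s$, Lemma 3.3 a) gives $w\in K_\alpha\iff q_s(w)\in G_s$. So the learner can decide whether the bit is set and $C_s\cap K_\alpha=\emptyset$. It outputs a fixed automaton for the new index set if so, and $Z$ otherwise.

By Lemma 3.2, this is an **Ex**-learner. Its test is equivalent to $E_\alpha\subseteq\{x:x1\in C_s\}\subseteq L_\alpha$. The middle set grows with $s$, so the accepting stages form an interval.

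## 5 Blind Learning

A blind learner cannot compute ranks, since they depend on the index. For behaviourally correct learning it has no need of them.

**Theorem 5.1** ([9, Theorem 5.1])**.** *Every automatic class $\{L_\alpha\}_{\alpha\in I}$ satisfying Angluin's tell-tale condition is **BlindBC**-learnable in the given indexing.*

*Proof.* At stage $s$, output an automaton for $\{\alpha\in I:C_s\cap K_\alpha=\emptyset\}$. By Theorem 2.1, it can be computed from the finite set $C_s$, which depends only on the text. By Lemma 3.2, almost all outputs are correct. □

We can now state the characterization in full.

**Corollary 5.2** ([9, Corollary 5.3 and Theorem 3.1])**.** *Let $\mathcal L$ be a class given with any automatic indexing. The following statements are equivalent.*

1. *Angluin's tell-tale condition holds for $\mathcal L$.*
2. *$\mathcal L$ has a **BC**-learner.*
3. *$\mathcal L$ has a **BlindBC**-learner.*
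4. *$\mathcal L$ has an **FEx**-learner.*
5. *$\mathcal L$ has an **Ex**-learner in some automatic indexing.*

*In 4, the learner can be chosen to use one finite set of automata for all indices and texts.*

*Proof.* Statement 1 implies 3, 4 and 5 by Theorems 5.1, 3.1 and 4.1, respectively, and Theorem 3.1 also gives the last sentence. Statement 3 implies 2 by definition. Each of 2–5 provides a **BC**-learner in some indexing, and so implies 1 by Fact 2.4. □
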